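# An Exact Norm Convergence Test for Products of Three Projections and for Projection Methods with Bounded Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** How rarely may a projection be used before norm convergence is lost? For three subspaces we obtain the following answer.

Let $g(n)\ge 3$ be a nondecreasing sequence of integers. Consider products of three orthogonal projections in Hilbert space in which any $g(n)$ consecutive factors among the first $n$ include all three projections. All such products converge strongly if and only if

$$\sum_n \frac{1}{n\sqrt{g(n)}}=\infty .$$

Thus gaps of order $(\log n)^2$ are harmless, while gaps of order $(\log n)^{2+\delta}$ are not. For asynchronous projection methods with $N\ge3$ subspaces and bounded delays, we determine exactly which lower bounds on the weights force the distance to the intersection to tend to zero. For nonincreasing bounds $\varepsilon_n$ the condition is $\sum_n\sqrt{\varepsilon_n}/n=\infty$. One explicit triple of subspaces supplies all the counterexamples.

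## 1. Introduction

SETTING. The following notation is used throughout:

- $X$ is a real Hilbert space;
- $U_1,\dots,U_N$ are closed subspaces with orthogonal projections $P_1,\dots,P_N$, and $Q_i:=I-P_i$;
- $C$ is the orthogonal projection onto $U_1\cap\dots\cap U_N$;
- $r(x):=\max_i\|Q_ix\|$.

An *order* is a sequence $(i_n)$ in $\{1,\dots,N\}$. It generates the iterates $x_n=P_{i_n}x_{n-1}$. Given a nondecreasing integer sequence $g\ge N$, we call the order *$g$-regular* if, for every $n$, any $g(n)$ consecutive terms of $i_1,\dots,i_n$ include all $N$ indices.

For cyclic orders, $x_n\to Cx_0$ in norm. This is due to von Neumann for $N=2$ and to Halperin [6] in general. If every index merely occurs infinitely often, the convergence is at least weak (Amemiya and Ando [1]). Two results frame the question of norm convergence.

**Fact 1 (Sakai, 1995 [14])** If the order is $g$-regular for a constant $g$, then $x_n\to Cx_0$ in norm.

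**Fact 2 (Kopecká and Müller, 2014 [9])** There are three subspaces, an order and a starting point for which $(x_n)$ does not converge in norm.

Fact 2 builds on Paszkiewicz's example with five subspaces [13]; see also [10]. Fact 1 has been extended to *quasi-normal* orders by Melo, da Cruz Neto and de Brito [12]; see also Thimm [17]. Such orders contain disjoint blocks of a fixed length, each including all indices, at positions whose reciprocals have infinite sum. For blocks spaced $g(n)$ apart, this corresponds to $\sum 1/(ng(n))=\infty$. Infinitely many subspaces are considered in [5]. To our knowledge, the boundary between Facts 1 and 2 has not been located, and no divergent product with polylogarithmic gaps has been published.

The same question arises for asynchronous methods in the sense of Chazan and Miranker [4]. Bauschke and Corless [2] proved norm convergence of $x_n=\frac12P_2x_{n-1}+\frac12P_1x_{n-2}$, and they proposed passing to more subspaces and other fixed weights. We let the weights and delays vary as well:

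$$\boxed{\;x_0,\dots,x_{D-1}\in X.\qquad x_n:=\sum_{i=1}^N w_{n,i}\,P_i\,x_{n-d_{n,i}},\quad\forall n\ge D.\;}\tag{1}$$

Here $d_{n,i}\in\{1,\dots,D\}$, $w_{n,i}\ge0$ and $\sum_iw_{n,i}=1$. Products of projections are the case $D=1$ with weights $0$ and $1$.

We prove the following.

- For three subspaces, $g$-regularity guarantees norm convergence exactly when $\sum 1/(n\sqrt{g(n)})=\infty$ (Theorem 17).
- For every $N\ge3$ and every prescribed pattern of bounded delays, we characterize the lower bounds on the weights that guarantee $\|x_n-Cx_n\|\to0$. The bounds need not be monotone (Theorem 14).
- For products of $N\ge4$ projections, the critical gap length lies between two powers of $\log n$. We do not determine the exact power.

The counterexamples are the main work. Section 2 constructs words that pass charge through one small network while passing almost none through the others. Section 3 assembles these networks into three subspaces. Section 4 proves the convergence tests.

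From [9, 10, 13] we borrow the plan of turning a vector through infinitely many right angles, and the use of nested powers of short words. The networks are modelled on two devices from circuit design: the switched capacitor and the binary digital-to-analog converter.

## 2. The combinatorial part: words that open one switch

Let $p,q$ be positive integers with $p\mid q$. A *switch with address $(p,q)$* is the path

$$u_0\overset{1}{\longleftrightarrow}u_1\overset{2}{\longleftrightarrow}u_2\overset{3}{\longleftrightarrow}u_3\overset{1}{\longleftrightarrow}u_4\overset{2}{\longleftrightarrow}u_5\overset{3}{\longleftrightarrow}u_6 .$$

The numbers above the edges are *labels*, and the real numbers $u_l$ are *voltages*. We call $u_0$ the *port voltage* and always put $u_6=0$. The five inner nodes have *capacities*

$$(c_1,\dots,c_5)=(1,p,1,q,1).$$

Edge $l$ joins nodes $l-1$ and $l$, and its *drop* is $u_l-u_{l-1}$. To *send the charge* $\chi\in\mathbb R$ along edge $l$ means to add $\chi/c_l$ to $u_l$ (if $l\le5$) and to subtract $\chi/c_{l-1}$ from $u_{l-1}$ (if $l\ge2$).

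A *run* along a word in the letters $1,2,3$ starts with all inner voltages zero and reads the word from left to right. At the letter $i$, it may send charges along the edges labelled $i$. If $F_l$ is the total charge sent so far along edge $l$, then

$$F_l-F_{l+1}=c_lu_l\qquad(1\le l\le5).\tag{2}$$

With the address $(p,q)$ we associate the word

$$W_{p,q}:=\big((12)^p(31)^p\big)^{q/p}(23)^q .$$

In the next two lemmas we read the power $W_{p,q}^L$, whose length is $T=6qL$.

**Lemma 3** Let $\chi\in\mathbb R$. On the switch with address $(p,q)$ there is a run in which $F_1$ passes monotonically from $0$ to $\chi$, and all inner voltages have absolute value at most $6|\chi|/T$.

**Proof.** Divide $\chi$ into $qL$ packets of size $6\chi/T$. Each pair $12$ carries one packet from the port to node 2. Each pair $31$ carries one from node 2 to node 4, and each pair $23$ carries one from node 4 to node 6. Node $l$ never holds more than $c_l$ packets. □

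**Lemma 4** Take a switch with address $(p',q')$ and hold its port voltage at $\phi$. There is a run such that

1. after each letter $i$, the edges labelled $i$ have drop zero;
2. all inner voltages stay between $0$ and $\phi$;
3. at all times,
$$|F_1|\le|\phi|\left(T\min\Big\{\frac{p'}p,\frac{q'}q\Big\}+\frac Tp+p'+q'+2\right).$$

**Proof.** By linearity we may take $\phi=1$. At the letter $i$, send along each edge labelled $i$ the charge that makes its drop zero. The two edges with this label are disjoint, so (1) holds. Each new voltage is a convex combination of old ones, which gives (2).

For the last assertion, cut the word into the segments $(12)^p$, $(31)^p$ and $(23)^q$. Each omits one label. Equation (2) therefore bounds the changes of $F_1$ and $F_5$ over any initial part of a segment:

| segment | unused edges | change of $F_1$ | change of $F_5$ |
|---|---|---|---|
| $(12)^p$ | 3, 6 | at most $1+p'$ | at most $1$ |
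| $(31)^p$ | 2, 5 | at most $1$ | $0$ |
| $(23)^q$ | 1, 4 | $0$ | at most $q'$ |

There are $Lq/p$ segments of each of the first two kinds and $L$ of the third. Hence

$$|F_1|\le \frac{Lq}{p}(2+p')\le T\,\frac{p'}p,\qquad |F_5|\le\frac{Lq}{p}+Lq'\le \frac Tp+T\,\frac{q'}q .$$

Finally, equation (2) gives $|F_1-F_5|\le p'+q'+2$. □

So $W_{p,q}$ opens its own switch, but it leaves a switch almost closed if *either* coordinate of that switch's address is much smaller. We shall use addresses in which one coordinate increases as the other decreases.

## 3. Three subspaces and a quarter turn

Put $m_k:=\lceil 2\log_2k\rceil$. Fix $k_0$ so large that $2m_k\sqrt k\le k/4$ for all $k\ge k_0$. Let $E$ be a Hilbert space with orthonormal basis

$$e_k,\quad h_{k,j}\qquad(k\ge k_0,\ 1\le j\le m_k).$$

Set $e_k^\pm:=(e_{k+1}\pm e_k)/\sqrt2$ and

$$f_{k,0}:=e_k^--k^5\sum_{j=1}^{m_k}2^{-j}h_{k,j},\qquad f_{k,\pm j}:=k^5h_{k,j}\mp e_k^+\quad(1\le j\le m_k).$$

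These vectors have norm at most $2k^5$. For signs $s\in\{-1,1\}^{m_k}$, write $\theta(s):=\sum_js_j2^{-j}$. Then

$$f_{k,0}+\sum_{j=1}^{m_k}2^{-j}f_{k,s_jj}=e_k^--\theta(s)e_k^+ .\tag{3}$$

For each $k\ge k_0$ and $|j|\le m_k$ we take one switch, called the switch $(k,j)$ of *level* $k$. Its *port vector* is

$$\psi_{k,j}:=\frac{8^{-k}}{|j|+1}\,f_{k,j}.$$

Its address is $(2^\alpha,2^{5k-\alpha})$, where

$$\alpha:=(j+m_k)\lfloor\sqrt k\rfloor+\begin{cases}k,&k\text{ odd},\\2k,&k\text{ even}.\end{cases}$$

**Observation 5** An address $(p,q)$ of level $k$ satisfies $2^k\le p\le q\le16^k$. If $(p',q')$ is the address of a different switch of level $k-1$, $k$ or $k+1$, then

$$\min\{p'/p,\;q'/q\}\le64\cdot2^{-\sqrt k}.$$

Indeed, $\alpha$ lies in $[k,5k/4]$ for odd $k$ and in $[2k,9k/4]$ for even $k$. Thus $|\alpha-\alpha'|\ge\lfloor\sqrt k\rfloor$. Use the first ratio if $\alpha'<\alpha$, and the second otherwise.

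Let $X$ be the Hilbert direct sum of $E$ and one copy of $\mathbb R^5$ for each switch. That copy records the inner voltages and has squared norm $\sum_lc_lu_l^2$. If $v\in X$ has $E$-component $x$, the port voltage of the switch $(k,j)$ is defined to be $\langle\psi_{k,j},x\rangle$. Every drop is now a continuous linear functional on $X$. Define

$$U_i:=\{v\in X:\text{ every edge labelled }i\text{ has drop zero}\},\qquad i=1,2,3.\tag{4}$$

If $N>3$, put $U_i:=X$ for $i>3$. Note that $E\subseteq U_2\cap U_3$.

From now on, sending the charge $\chi$ along edge 1 of the switch $(k,j)$ also adds $-\chi\psi_{k,j}$ to the $E$-component.

**Observation 6** Sending charge along an edge labelled $i$ adds an element of $U_i^\perp$. Moreover, $\|Q_iv\|^2$ is at most the sum of the squared drops of $v$ over the edges labelled $i$.

For the first claim, the added vector is $\chi$ times the vector that represents the drop. For the second, each edge labelled $i$ has exactly one endpoint among the nodes $1,3,5$. That node has capacity 1 and lies on no other edge labelled $i$. Adjusting these nodes removes all the drops in question and produces a point of $U_i$.

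A *move with letter $i_n$* is a step

$$v_n=v_{n-1}+\delta_n+\rho_n,\qquad\delta_n\in U_{i_n}^\perp,\quad\rho_n\in X.$$

We call $\rho_n$ its *jump*, and we define its *cost* as

$$\|\delta_n\|^2+\|Q_{i_n}v_n\|^2+\|\rho_n\| .$$

Lemma 12 will show that true iterates follow any sequence of moves of small total cost.

**Theorem 7** There is an absolute constant $c$ such that the following holds for all sufficiently large $k$. If $1\le\kappa\le k^2$ and $M\ge\kappa\,64^k$ is an integer, then there are $M$ moves from $v_0=e_k$ to $v_M=e_{k+1}$, of total cost at most $c/\kappa$, with

$$r(v_n)\le c\,8^{-k}\qquad(0\le n\le M).$$

**Proof.** All implied constants are absolute. Write $m=m_k$ and $R=k^{12}$.

*The route.* The arc

$$z(\theta):=\frac{e_k^++\theta e_k^-}{\sqrt{1+\theta^2}}\qquad(-1\le\theta\le1)$$

joins $e_k$ to $e_{k+1}$, and $z'(\theta)=(1+\theta^2)^{-3/2}(e_k^--\theta e_k^+)$.

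Put $\theta_t:=-1+2t/R$. The numbers $\theta(s)$ are the odd multiples of $2^{-m}$ in $[-1,1]$. Let $\theta(s^t)$ be the one nearest to $\theta_t$, taking the smaller in a tie. Then $|\theta_t-\theta(s^t)|\le k^{-2}$, and $s^t$ changes at most $2k^2$ times as $t$ increases. For $0\le t<R$ define

$$z_t:=z(\theta_t)+\frac{k^{-5}}{\sqrt{1+\theta_t^2}}\sum_{j=1}^m s^t_jh_{k,j},\qquad\lambda_t:=\frac2R(1+\theta_t^2)^{-3/2},$$

and let $z_R:=e_{k+1}$. Apply Taylor's formula to the arc, and count the changes of $s^t$ for the remaining coordinates. This gives

$$\|z_0-e_k\|+\sum_{t<R}\big\|z_{t+1}-z_t-\lambda_t(e_k^--\theta(s^t)e_k^+)\big\|=O\big(R^{-1}+k^{-2}+k^{-3}\sqrt m\big)=O(k^{-2}).\tag{5}$$

Direct computation shows that

$$|\langle f_{k,0},z_t\rangle|\le k^{-2},\qquad\langle f_{k,s^t_jj},z_t\rangle=0\quad(1\le j\le m),\tag{6}$$

and that, for all $j$,

$$|\langle f_{k',j},z_t\rangle|\le2\ \text{ if }|k'-k|\le1,\qquad\langle f_{k',j},z_t\rangle=0\ \text{ otherwise}.\tag{7}$$

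The relations (7) also hold with $e_k$ or $e_{k+1}$ in place of $z_t$.

*The moves.* The first move has letter 3 and is a pure jump to $z_0$. It is followed by the rounds $t=0,\dots,R-1$. Round $t$ leads from $z_t$ to $z_{t+1}$ and consists of the phases $j=0,\dots,m$.

In phase $j$ we call one switch *open*: the switch $(k,0)$ if $j=0$, and the switch $(k,s_j^tj)$ otherwise. Let $(p,q)$ be its address and $f$ its vector $f_{k,\cdot}$. The letters of the phase form a power of $W_{p,q}$. Its length $T_j$ is the largest multiple of $6q$ not exceeding

$$\frac{\kappa\,64^k}{2R(j+1)^2}.$$

Since $q\le16^k$, the length $T_j$ is at least half of this number when $k$ is large. We send charges as follows.

- On the open switch, use the run of Lemma 3 with $\chi=-\lambda_t2^{-j}(j+1)8^k$. This adds $\lambda_t2^{-j}f$ to the $E$-component. The inner voltages are bounded by
$$6|\chi|/T_j\le48\cdot2^{-j}(j+1)^3\,8^{-k}/\kappa=O(8^{-k}/\kappa).\tag{8}$$
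- On every other switch of level $k-1$, $k$ or $k+1$, with port vector $\psi$, send the charges that Lemma 4 prescribes for the fixed value $\phi=\langle\psi,z_t\rangle$.
- On the remaining switches, send nothing.

By Observation 6, these charges define increments $\delta_n\in U_{i_n}^\perp$.

The switches in the second item also change the $E$-component. Call this change the *leakage*. By (7), the sum of $|\phi|\,\|\psi\|$ over these switches is $O(k^564^{-k})$. So Lemma 4 and Observation 5 show that, throughout the phase, the leakage has norm

$$O(k^564^{-k})\cdot O\big(T_j2^{-\sqrt k}+16^k\big)=O\big(k^72^{-\sqrt k}\big).\tag{9}$$

The capacities involved are $O(16^k)$, and the squared inner voltages have sum $O(64^{-k})$. Hence the component of $v_n$ orthogonal to $E$ has norm $O(2^{-k})$.

The last letter of each phase is 3. To that move we add a jump which cancels the leakage and resets all inner voltages to zero. By (3), the phases of round $t$ then end at

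$$z_t+\lambda_t(e_k^--\theta(s^t)e_k^+).$$

To the last move of the round we also add the jump from this point to $z_{t+1}$.

So far we have used at most $1+\frac{\pi^2}{12}\kappa64^k\le\kappa64^k$ moves. The remaining moves have letter 3 and stay at $e_{k+1}$, at no cost.

*The estimates.* By (5) and (9),

$$\sum_n\|\rho_n\|=O(k^{-2})+R(m+1)\,O\big(k^72^{-\sqrt k}\big)=O(k^{-2}).\tag{10}$$

During round $t$, before the final jump, the $E$-component $x$ satisfies

$$\|x-z_t\|=O(k^5/R)+O\big(k^72^{-\sqrt k}\big)=O(k^{-7}).$$

Also, $x-z_t$ is a combination of port vectors of levels $k-1,k,k+1$. It is therefore orthogonal to the port vectors of every level $k'$ with $|k'-k|>2$. Summing over all switches, we get

$$\sum_\psi\langle\psi,x-z_t\rangle^2=O(64^{-k}k^{10}k^{-14})=O(64^{-k}/\kappa^2).\tag{11}$$

Consider a move inside a phase, other than its last move. If the port voltages were $\langle\psi,z_t\rangle$, the edges labelled $i_n$ would have drop zero on every switch except the open one. On the open switch the drops would be $O(8^{-k}/\kappa)$, by (6) and (8). Estimate (11) accounts for the true port voltages. Observation 6 thus gives

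$$\|Q_{i_n}v_n\|^2=O(64^{-k}/\kappa^2).$$

Every other move has letter 3 and ends in $E\subseteq U_3$. Consequently

$$\sum_n\|Q_{i_n}v_n\|^2=O(1/\kappa).\tag{12}$$

Next, (7), (8), (11) and Lemma 4 show that the squared drops over *all* edges always have sum $O(64^{-k})$. Here we use $\sum_j(|j|+1)^{-2}<\infty$. Hence $r(v_n)=O(8^{-k})$.

Finally, $\delta_n\in U_{i_n}^\perp$ implies

$$\|v_{n-1}+\rho_n\|^2=\|v_n-\delta_n\|^2\ge\|v_n\|^2+\tfrac12\|\delta_n\|^2-2\|Q_{i_n}v_n\|^2 .$$

The vectors $v_n$ are bounded and $\|v_0\|=\|v_M\|$. Summing over $n$ and using (10) and (12), we obtain $\sum_n\|\delta_n\|^2=O(1/\kappa)$. □

## 4. The main results

**Definition 8** A nonnegative sequence $(\varepsilon_n)_{n\ge1}$ is *negligible* if there is a nonnegative sequence $(a_n)\in\ell^2$ with

$$\sqrt{\varepsilon_n}\le a_n(a_1+\dots+a_n),\qquad\forall n.$$

**Lemma 9** A nonincreasing nonnegative sequence is negligible if and only if $\sum_n\sqrt{\varepsilon_n}/n<\infty$.

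**Proof.** Put $S_n=a_1+\dots+a_n$. Hardy's inequality [7] states that $\sum(S_n/n)^2\le4\sum a_n^2$. With the Cauchy–Schwarz inequality it gives $\sum a_nS_n/n<\infty$, which proves necessity. Conversely, if the series converges, then $a_n:=\varepsilon_n^{1/4}n^{-1/2}$ is square summable and nonincreasing. Hence $a_nS_n\ge na_n^2=\sqrt{\varepsilon_n}$. □

**Remark 10** This condition on sequences is known from approximation theory. Temlyakov [16] showed that, applied to the weakness parameters (here $\sqrt{\varepsilon_n}$), it decides the convergence of weak greedy algorithms. The monotone case is in [11, 15], and remote projections are treated in [3]. In those settings the next set is selected from a possibly infinite family, according to the current iterate. Lemma 13 below adapts the argument of Jones [8] that underlies the positive results there.

The next two lemmas concern the subspaces (4).

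**Lemma 11** Let $(\varepsilon_n)$ be negligible and $\eta>0$. There are an infinite sequence of moves $(v_n)$ and a nonincreasing sequence $(r_n)$ such that

1. the total cost is at most $\eta$;
2. $\max\{r(v_{n-1}),r(v_n)\}\le r_n\le\eta$ and $\sum_n\varepsilon_nr_n^2\le\eta$;
3. $(v_n)$ has an infinite orthonormal subsequence.

**Proof.** Take $(a_n)$ from Definition 8. We may assume $a_n\ge1/n$, so that $S_n\to\infty$. Let $n_k$ be the first $n$ with $S_n\ge8^k$. Put

$$I_k:=\{n_k+1,\dots,n_{k+1}\},\qquad A_k:=\sum_{n\in I_k}a_n^2 .$$

For large $k$ we have $S_{n_k}\le2\cdot8^k$, and hence $\sum_{n\in I_k}a_n\ge8^k$. The Cauchy–Schwarz inequality and Definition 8 give

$$|I_k|\ge64^k/A_k,\qquad\sum_{n\in I_k}\varepsilon_n\le256\cdot64^kA_k .\tag{13}$$

Let $\kappa_k:=\min\{k^2,1/A_k\}$. Then $\sum1/\kappa_k<\infty$, and $\kappa_k\ge1$ for large $k$.

Choose a large $K$. Up to time $n_K$, stay at $e_K$ using the letter 3. For each $k\ge K$, use Theorem 7 with $\kappa=\kappa_k$ to pass from $e_k$ to $e_{k+1}$ during $I_k$. The total cost is at most $c\sum_{k\ge K}1/\kappa_k$.

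Put $r_n:=c8^{-K}$ for $n\le n_K$, and $r_n:=c8^{-k}$ for $n\in I_k$ with $k\ge K$. By (13), the sum $\sum\varepsilon_nr_n^2$ is finite. Its terms decrease to zero as $K\to\infty$, so the sum tends to zero. All three properties therefore hold for large $K$. □

Divide time into the blocks $J_t:=\{tD,\dots,tD+D-1\}$, $t\ge0$.

**Lemma 12** Let $(v_t)$ be a sequence of moves with letters $i_t$. Let $0\le\varepsilon_t\le1/N$ and $r_t\ge\max\{r(v_{t-1}),r(v_t)\}$. Run (1), with any delays bounded by $D$, from $x_0=\dots=x_{D-1}=v_0$. For $n\in J_t$ use the weights $w_{n,i}=\varepsilon_t$ for $i\ne i_t$, and give the remaining weight to $i_t$. Put

$$\sigma_t:=\big(\|Q_{i_t}v_t\|+\|\rho_t\|+(N+1)\|\delta_t\|\big)^2+N\varepsilon_tr_t^2 .$$

Then, for all $t$ and all $n\in J_t$,

$$\|x_n-v_t\|\le\Big(D\sum_s\sigma_s\Big)^{1/2}+D\sum_s\|\rho_s\| .$$

**Proof.** Write $y_n:=x_n-v_t$ for $n\in J_t$. Fix $n\in J_t$ with $t\ge1$. The index $n-d_{n,i}$ lies in $J_{\tau_i}$ for some $\tau_i\in\{t-1,t\}$. Let $\lambda\in[0,1]$ be the total weight of the indices $i$ with $\tau_i=t-1$. Substitution in (1) gives

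$$y_n=\sum_iw_{n,i}\big(P_iy_{n-d_{n,i}}+\xi_i\big)-\lambda\rho_t,$$

where

$$\xi_i=-Q_iv_{\tau_i}\quad(i\ne i_t),\qquad\xi_i=-Q_iv_{\tau_i}-\frac{\lambda}{w_{n,i}}\delta_t\quad(i=i_t).$$

Each $\xi_i$ belongs to $U_i^\perp$. Since $w_{n,i_t}\ge1/N$, we have $\sum_iw_{n,i}\|\xi_i\|^2\le\sigma_t$. Convexity and Pythagoras' theorem yield

$$\|y_n\|\le\Big(\max_{l<n}\|y_l\|^2+\sigma_t\Big)^{1/2}+\|\rho_t\| .$$

The claim follows by induction, using $\sqrt{(\sqrt A+B)^2+\sigma}\le\sqrt{A+\sigma}+B$ for $A,B,\sigma\ge0$. □

We now return to arbitrary subspaces. Associate with (1) a random walk that steps from $n\ge D$ to $n-d_{n,i}$ with probability $w_{n,i}$, and stops on entering $J_0$. Let $\mu_n(l)$ be the probability that the walk started at $n$ visits $l$. Put

$$\begin{aligned}\Delta_n&:=\sum_iw_{n,i}\|x_{n-d_{n,i}}\|^2-\|x_n\|^2\\&\phantom{:}=\sum_iw_{n,i}\big(\|Q_ix_{n-d_{n,i}}\|^2+\|P_ix_{n-d_{n,i}}-x_n\|^2\big).\end{aligned}$$

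The second expression shows that

$$\big(\min_iw_{n,i}\big)\,r(x_n)^2\le\Delta_n .\tag{14}$$

Unrolling the first expression gives

$$\sum_{l\ge D}\mu_n(l)\Delta_l\le\max_{l<D}\|x_l\|^2 .\tag{15}$$

Since $C$ commutes with every $P_i$, the sequence $(x_n-Cx_n)$ also satisfies (1). In the convergence proofs we may therefore assume that $Cx_l=0$ for $l<D$.

**Lemma 13** Suppose $Cx_l=0$ for $l<D$. For every $\eta>0$ there is a constant $c_\eta$ such that

$$\|x_n\|^2\le\eta+r(x_n)\Big(c_\eta+\sum_{l=D}^n\mu_n(l)\sqrt{\Delta_l}\Big),\qquad\forall n\ge D.$$

**Proof.** Writing $P_i=I-Q_i$ and unrolling (1), we get

$$x_n=\sum_{l<D}\mu_n(l)x_l-\sum_{l=D}^n\mu_n(l)\sum_iw_{l,i}Q_ix_{l-d_{l,i}} .$$

Take the inner product with $x_n$. The second sum contributes at most $r(x_n)\sum_l\mu_n(l)\sqrt{\Delta_l}$.

The first sum is a convex combination of the starting points. These lie in the closure of $U_1^\perp+\dots+U_N^\perp$, and $(x_n)$ is bounded. Approximating each starting point by an element of this sum gives $|\langle x_l,x_n\rangle|\le\eta+c_\eta r(x_n)$ for $l<D$. □

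**Theorem 14** Let $N\ge3$. Fix any delays $d_{n,i}\in\{1,\dots,D\}$ and any numbers $\varepsilon_t\in[0,1/N]$. The following are equivalent.

(a) For all Hilbert spaces, closed subspaces and starting points, and all weights with $w_{n,i}\ge\varepsilon_{\lfloor n/D\rfloor}$, the iteration (1) satisfies $\|x_n-Cx_n\|\to0$.

(b) The sequence $(\varepsilon_t)$ is not negligible.

If (b) fails, then (a) fails for the subspaces (4).

**Proof.** Suppose first that $(\varepsilon_t)$ is negligible. Apply Lemma 11 with a small $\eta$, and then Lemma 12. We obtain admissible weights for which $\|x_n-v_t\|\le1/4$ whenever $n\in J_t$. As $(v_t)$ has an orthonormal subsequence, $(x_n)$ is not a Cauchy sequence. But $Cx_n=Cv_0$ for all $n$, so (a) fails.

Conversely, suppose (a) fails. Take an instance with $Cx_l=0$ for $l<D$ and $x_n\not\to0$. The numbers $M_t:=\max_{n\in J_t}\|x_n\|^2$ decrease to some $M>0$. Choose $n_j\in J_j$ with $\|x_{n_j}\|^2=M_j$. After passing to a subsequence, $\mu_{n_j}(l)$ has a limit $\mu(l)$ for every $l$. By (15), the numbers

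$$a_t:=\Big(\sum_{l\in J_t}\mu(l)\Delta_l\Big)^{1/2}\qquad(t\ge1)$$

are square summable. The walk cannot skip a block, so there is $\nu_t\in J_t$ with $\mu(\nu_t)\ge1/D$. We need three properties of these indices.

First, (14) gives

$$\sqrt{\varepsilon_t}\;r(x_{\nu_t})\le\sqrt D\,a_t .$$

Second, the Markov property gives $\mu(l)\ge\mu(\nu_t)\mu_{\nu_t}(l)$. Hence

$$\sum_{l=D}^{\nu_t}\mu_{\nu_t}(l)\sqrt{\Delta_l}\le D^{3/2}(a_1+\dots+a_t).$$

Third, stop the walk from $n_j$ at its first position not exceeding $\nu_t$. That position lies in $J_{t-1}\cup J_t$. Since all $\Delta_l\ge0$, letting $j\to\infty$ yields

$$M\le\mu(\nu_t)\|x_{\nu_t}\|^2+\big(1-\mu(\nu_t)\big)M_{t-1}.$$

Thus $0\le M_{t-1}-\|x_{\nu_t}\|^2\le D(M_{t-1}-M)$, and so $\|x_{\nu_t}\|^2\to M$.

Now apply Lemma 13 with $\eta=M/4$ and $n=\nu_t$, and multiply by $\sqrt{\varepsilon_t}$. For some constant $c'$ and all large $t$, we obtain

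$$\sqrt{\varepsilon_t}\le c'a_t(1+a_1+\dots+a_t).$$

Multiplying $(a_t)$ by a constant and enlarging finitely many terms shows that $(\varepsilon_t)$ is negligible. □

**Corollary 15** Let $N\ge3$, fix any bounded delays, and let $\varepsilon_n\in[0,1/N]$ be nonincreasing. The bounds $w_{n,i}\ge\varepsilon_n$ guarantee $\|x_n-Cx_n\|\to0$ if and only if

$$\sum_n\frac{\sqrt{\varepsilon_n}}n=\infty .$$

**Proof.** For $n\in J_t$ we have $\varepsilon_{(t+1)D}\le\varepsilon_n\le\varepsilon_t$. By monotonicity, the series $\sum\sqrt{\varepsilon_{(t+1)D}}/t$ and $\sum\sqrt{\varepsilon_t}/t$ converge or diverge together. Apply Theorem 14 and Lemma 9. □

For products, (14) gives no information. The next lemma takes its place.

**Lemma 16** For each $N\ge3$ there is a constant $c_N$ with the following property. Let $y_l=P_{i_l}y_{l-1}$ for $1\le l\le G$, where the set $\mathcal I=\{i_1,\dots,i_G\}$ has at most $N$ elements. Put $\mathcal E:=\sum_l\|y_{l-1}-y_l\|^2$. Then some $t\in\{1,\dots,G\}$ satisfies

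$$\max_{i\in\mathcal I}\|Q_iy_t\|^2\le c_N\,G^{\,1-2^{3-N}}\,\mathcal E .$$

**Proof.** Suppose $|\mathcal I|\le3$, and delete immediate repetitions of letters. The remaining word contains $|\mathcal I|$ consecutive distinct letters. Take the iterate produced by the middle one, or by the first one if $|\mathcal I|\le2$. It is within one step of each subspace concerned, so $c_3=1$ will do.

For the induction step, let $|\mathcal I|=N+1$. Let $s+1$ be the first position by which all indices have appeared. The induction hypothesis provides $t\le s$ such that $y_t$ is within distance

$$\varrho:=\big(c_NG^{1-2^{3-N}}\mathcal E\big)^{1/2}$$

of each of $U_{i_1},\dots,U_{i_s}$. Since $\|y_s\|\le\|y_t\|$,

$$\|y_t-y_s\|^2\le2\langle y_t-y_s,y_t\rangle=2\sum_{t<l\le s}\langle y_{l-1}-y_l,Q_{i_l}y_t\rangle\le2\varrho\sqrt{G\mathcal E}.$$

The right-hand side equals $2\sqrt{c_N}\,G^{1-2^{2-N}}\mathcal E$. The distance from $y_t$ to $U_{i_{s+1}}$ is at most $\|y_t-y_s\|+\sqrt{\mathcal E}$, which completes the induction. □

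**Theorem 17** Let $N\ge3$, let $g\ge N$ be a nondecreasing integer sequence, and put $\beta:=1-2^{2-N}$.

(i) If $\sum_n1/(n\,g(n)^\beta)=\infty$, then $P_{i_n}\cdots P_{i_1}x_0\to Cx_0$ in norm for every $g$-regular order, all closed subspaces and every $x_0$.

(ii) If $\sum_n1/(n\sqrt{g(n)})<\infty$, then for the subspaces (4) there are a $g$-regular order and a starting point whose iterates do not converge in norm.

For $N=3$ we have $\beta=\frac12$, so the condition in (i) is necessary and sufficient.

**Proof.** (i) Assume $Cx_0=0$, and suppose that $\|x_n\|^2\ge M>0$ for all $n$. Here $D=1$ and $\Delta_n=\|x_{n-1}-x_n\|^2$. Put

$$b_k:=\Big(\sum_{2^k\le n<2^{k+1}}\Delta_n\Big)^{1/2},\qquad b_k':=2^{-k/2}\Big(c_{M/2}+\sum_{l\le k}2^{l/2}b_l\Big).$$

The sequence $(b_k)$ is square summable by (15). So is $(b'_k)$, by Young's convolution inequality. Lemma 13 gives

$$M/2\le r(x_n)\,2^{k/2}b_k'\qquad(1\le n<2^{k+1}).\tag{16}$$

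Let $G_k:=g(2^{k+1})$, and suppose $G_k\le2^k$. The interval $[2^k,2^{k+1})$ contains at least $2^{k-1}/G_k$ disjoint windows of length $G_k$, and each window includes all indices. On one of them, the sum of the $\Delta_n$ is at most $2^{1-k}G_kb_k^2$. By Lemma 16, this window contains an $n$ with

$$r(x_n)\le\sqrt{2c_N}\;G_k^\beta\,2^{-k/2}b_k .$$

With (16), this shows $G_k^{-\beta}=O(b_kb_k')$. If instead $G_k>2^k$, then $G_k^{-\beta}<2^{-\beta k}$. Hence $\sum_kG_k^{-\beta}<\infty$. Since $g$ is nondecreasing, this contradicts the hypothesis.

(ii) By Lemma 9, the sequence $\varepsilon_t:=1/g(t)$ is negligible. Also $g(n)\to\infty$, so we can fix a multiple $n_0$ of $N$ with $g(n_0)\ge4N$. Take the moves of Lemma 11, and put $\Sigma_t:=\varepsilon_1+\dots+\varepsilon_t$.

A *pause* is a move with $\delta=\rho=0$. Insert $n_0$ pauses at the beginning, with the letters $1,\dots,N$ in cyclic order. Insert $N$ more, with the letters $1,\dots,N$, after each original move $t$ for which $\lfloor2\Sigma_t\rfloor>\lfloor2\Sigma_{t-1}\rfloor$.

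At most $2\Sigma_t$ of the first $t$ original moves are followed by an insertion. Since $(r_t)$ is nonincreasing, summation by parts bounds the additional cost by

$$n_0r_1^2+2N\sum_t\varepsilon_tr_t^2\le n_0\eta^2+2N\eta .$$

Apply Lemma 12 to the enlarged sequence of moves, with $D=1$ and with all lower bounds on the weights equal to zero. For small $\eta$, the iterates of the resulting product stay within $1/4$ of the moves. Hence they do not converge in norm.

It remains to check that the enlarged order is $g$-regular. Consider $G=g(n)$ consecutive terms among the first $n$. It suffices to find $N$ consecutive pauses among them. This is clear if $n\le n_0$, so let $n>n_0$. Then $G\ge4N$.

If there are no $N$ consecutive pauses, the window contains at least $G-2N+2$ consecutive original moves with no pause between them. Each has an original index $t\le n$, so $\varepsilon_t\ge1/G$. Over the first $G-2N+1\ge G/2$ of these moves, $2\Sigma_t$ increases by at least 1. This forces an insertion, a contradiction. □

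**Remark 18** For three subspaces, gaps of order $(\log n\,\log\log n)^2$ preserve norm convergence, and gaps of order $(\log n)^{2+\delta}$ need not. Likewise, for any $N\ge3$ and bounded delays, weights bounded below by a positive multiple of $(\log n)^{-2}$ force $x_n-Cx_n\to0$. A lower bound of order $(\log n)^{-2-\delta}$ does not, even for the parallel method without delays.

**Remark 19** Fix $L\ge N$, and strengthen $g$-regularity by requiring each window to contain a stretch of at most $L$ consecutive terms that includes all indices. This is the kind of block used in quasi-normal orders. Then the test $\sum1/(n\sqrt{g(n)})=\infty$ is exact for every $N\ge3$.

Indeed, at the end of such a stretch we have $r(y_t)^2\le L\mathcal E$. This replaces Lemma 16 and gives part (i) with $\beta=\frac12$. The order constructed in part (ii) already has the stronger property.

**Remark 20** The vectors $Cx_n$ satisfy (1) with every $P_i$ replaced by $I$. Under condition (b) of Theorem 14, the iterates therefore converge in norm whenever this scalar recursion converges, and the two limits agree. The implication (b) ⇒ (a) does not use $N\ge3$. For the iteration of [2], it gives back the limit $C(\frac13x_0+\frac23x_1)$.

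## 5. Conclusion

The exact tests were obtained in three steps.

**Step 1** We built words in three letters that pass charge through one switch and almost none through the others.

**Step 2** With $O(\log k)$ switches per level, we turned $e_k$ into $e_{k+1}$ in about $\kappa64^k$ moves. The cost was $O(1/\kappa)$, and the path stayed within $O(8^{-k})$ of all three subspaces.

**Step 3** Using every projection once in each $g$ steps adds a cost of order $\kappa/g$. The choice $\kappa=\sqrt g$ then gives a cost of order $1/\sqrt g$ on each geometric time scale. An energy estimate shows that, for three subspaces, the iterates converge whenever these costs are not summable.

For products of $N\ge4$ projections, Theorem 17 places the critical exponent $\gamma$ for gaps $(\log n)^\gamma$ between $1/(1-2^{2-N})$ and $2$. Its exact value remains open.
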